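# Near-Optimal Diversity-Aware Retrieval with One Top-$k$ Search via Query Rewriting from a Sample

Claude

*Autonomous unpublished manuscript*

## Abstract

Diversity-aware retrieval selects $k$ of $n$ unit-norm embeddings to maximize a weighted average of mean relevance and mean pairwise cosine distance. We show that it reduces to one ordinary top-$k$ inner-product search. A single random coordinate is appended to each embedding, once and independently of all queries. For any $\varepsilon\in[1/k,1/2]$, our algorithm rewrites the query after reading $\tilde O(n/(k\varepsilon))$ random embeddings in $\tilde O(\varepsilon^{-1/3})$ adaptive rounds. With probability $0.95$, an exact search with the rewritten query has expected additive loss at most $\varepsilon+5/(k-1)$. At fixed accuracy, the extra work needed for diversity thus decreases with $k$. Up to logarithmic factors, the number of reads is optimal for small $\varepsilon$ and $n\ge 2k$ when the pool is not preprocessed. The number of rounds is optimal in the same sense for memory-limited algorithms on large, high-dimensional pools.

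## 1 Introduction

Retrieval-Augmented Generation (RAG) systems are built around one operation: finding the $k$ passages whose embeddings have the largest inner products with a query. This operation scores each passage separately, so it can fill the context window with copies of one fact. Diversity-aware methods score the set as a whole, and they pay for this with repeated searches. Maximal Marginal Relevance (Carbonell & Goldstein, 1998) and greedy determinantal selection (Chen et al., 2018) both scan the pool $k$ times.

Lu & Sidiropoulos (2026) model the task as a cardinality-constrained binary quadratic program (CCBQP) and apply Frank–Wolfe to a tight non-convex relaxation. Their method is fast in experiments. Its guarantees, however, concern stationarity and local convergence, and each iteration is a full search. Global guarantees are known from max-sum diversification, because cosine distance is of negative type. Local search achieves the ratio $1-5/k$, but uses $O(k\log k)$ sweeps and $O(nk^2\log k)$ distance evaluations (Cevallos et al., 2017).

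This leaves open how much more a provably near-optimal diverse set must cost than the ordinary top-$k$ set. We show that the interactions between passages can be absorbed into the query vector, and that the right vector can be learned from a sample. The paper makes three contributions.

- **Reduction to One Search:** With one random coordinate added to the index, every approximate stationary point of a smoothed dual gives a query whose top-$k$ set is globally near-optimal (Theorem 2.1).
- **Query Rewriting:** For $1/k\le\varepsilon\le1/2$, we find such a query with $\tilde O(n/(k\varepsilon))$ reads in $\tilde O(\varepsilon^{-1/3})$ rounds (Theorem 3.2). Once $k\varepsilon$ outgrows a polylogarithmic factor, the whole procedure reads $(1+o(1))n$ embeddings, even with a brute-force final search.
- **Lower Bounds:** Without preprocessing, $\Omega(n/(k\varepsilon))$ reads are needed to learn any rule that scores passages separately, for small $\varepsilon$ and $n\ge2k$ (Theorem 4.1). With limited memory, $\Omega(\varepsilon^{-1/3})$ rounds are needed on large, high-dimensional pools, even if each round reads everything (Theorem 4.2).

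## 2 Problem Formulation

Let $E\in\mathbb R^{n\times d}$ have unit rows $e_i$, let $q$ be a unit query, and let $2\le k<n$ and $\theta\in[0,1)$. Logarithms are natural unless a base is shown, and $\tilde O$ hides powers of $\log n$. The utility of a $k$-set $S$ is
$$
U(S)=\frac{\theta}{k}\sum_{i\in S}\langle e_i,q\rangle+\frac{1-\theta}{k(k-1)}\sum_{i,j\in S,\ i\ne j}\bigl(1-\langle e_i,e_j\rangle\bigr).
$$
This is the CCBQP objective of Lu & Sidiropoulos, divided by $k(k-1)$ and shifted by a constant. We call $S$ **$\varepsilon$-optimal** if $U(S)\ge\max U-(1-\theta)\varepsilon$.

Put $\kappa=\frac{\theta(k-1)}{2(1-\theta)}$, $b=\kappa Eq$, and $F(x)=b^{\mathsf T}x-\frac12\|E^{\mathsf T}x\|^2$. Then
$$
U(S)=\frac{2(1-\theta)}{k(k-1)}\Bigl(F(\mathbf 1_S)+\frac{k^2}{2}\Bigr).\tag{1}
$$
Let $x^*$ maximize $F$ over $\mathcal P=\{x\in[0,1]^n:\mathbf 1^{\mathsf T}x=k\}$, and put $y^*=E^{\mathsf T}x^*$.

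Changing the query alone is not enough. Take $k$ consecutive groups of $k$ identical passages, with the groups orthogonal to each other and to $q$, and break ties by index. Every query returns a single group. Its diversity is $0$, while the optimum has diversity $1$.

The same pool gives the usual sparsity barrier for Frank–Wolfe (cf. Jaggi, 2013). Started from the top-$k$ set, that method gains at most one group per iteration. A $k$-set drawn from $t$ groups loses at least $1/t-1/k$ in diversity. For $\varepsilon\ge1/k$, the support therefore needs $\Omega(1/\varepsilon)$ groups before it contains an $\varepsilon$-optimal set.

We make one change to the index. Let $\sigma(u)=1/(1+e^{-u})$, and let $\xi_1,\dots,\xi_n$ be independent logistic variables, that is, with distribution function $\sigma$. The **augmented index** stores $(e_i,\xi_i)$. For $q'\in\mathbb R^{d+1}$, let $S(q')$ be its exact top-$k$ set under the inner product.

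To describe good queries, write $w=(y,\tau)\in\mathbb R^d\times\mathbb R$, and let $A$ have rows $a_i=(e_i,1)$. Put $s(w)=b-Aw$ and $\psi(u)=\log(1+e^u)$. For a temperature $\mu>0$, define
$$
\Phi_\mu(w)=\tfrac12\|y\|^2+k\tau+\mu\sum_i\psi\bigl(s_i(w)/\mu\bigr),\qquad x_i(w)=\sigma\bigl(s_i(w)/\mu\bigr).
$$
The function $\Phi_\mu$ is convex, and
$$
\nabla\Phi_\mu(w)=(y,k)-A^{\mathsf T}x(w),\qquad\text{so}\qquad \mathbf 1^{\mathsf T}x(w)\le k+\|\nabla\Phi_\mu(w)\|.\tag{2}
$$

**Theorem 2.1 (Stationary Points Give Good Queries).** *Fix $\mu>0$ and $w=(y,\tau)$ independently of $\xi$, and let $S=S((\kappa q-y,\mu))$. Then*
$$
\mathbb E_\xi\bigl[F(x^*)-F(\mathbf 1_S)\bigr]\le\tfrac52k+23\|\nabla\Phi_\mu(w)\|^2+6\mu k\log n .
$$

*Proof.* See Appendix A. ∎

By (1), we want $\mu$ of order at most $\varepsilon k/\log n$ and a gradient of order at most $\sqrt\varepsilon\,k$. Minimizing $\Phi_\mu$ to the natural accuracy $\varepsilon k^2$ does not give such a gradient, because the curvature can be of order $k/\mu$. The algorithm must make the gradient itself small, although it sees only a sample of the terms.

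## 3 Optimization Algorithm

The algorithm runs in stages. A stage receives:

- a starting point $w_{\rm in}$ and a scale $\lambda\ge1$;
- an error level $\delta$ such that $k^2/\delta$ is a positive integer;
- the gradient $p$ of a convex quadratic on $\mathbb R^{d+1}$ whose Hessian is diagonal and at most $\lambda I$.

It approximately solves $p(w)=A^{\mathsf T}x(w)$, using the parameters
$$
\mu=\frac{\delta}{k\log n},\quad \beta=\frac k\delta,\quad \eta=600,\quad h=\frac{\eta}{\lambda\beta},\quad \nu=8\eta k,\quad T=\Bigl(\frac{k^2\log^2n}{\delta}\Bigr)^{1/3}.\tag{3}
$$

> **Algorithm 1: Stage$(w_{\rm in},p,\lambda,\delta)$**
>
> 1. At time $0$ set $v=w_{\rm in}$ and $z=W=0$. At time $t$ write $w=v+z$ and
> $u_i=\mu^{-1}\bigl[(1-e^{-\lambda t})b_i-\langle a_i,W\rangle\bigr]-e^{-\lambda t}\log n$.
> 2. Between events, follow $\dot v=0$, $\dot z=-Tz$, $\dot W=\lambda(w-W)$.
> 3. Each passage $i$ has an independent Poisson clock of rate $\beta$. When it rings, draw a fresh logistic variable $\zeta$. If $u_i+\zeta>0$, add $ha_i$ to both $v$ and $z$.
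> 4. An independent auxiliary clock has rate $\beta\nu$. When it rings, add $-(h/\nu)p(w)$ to both $v$ and $z$.
> 5. Stop at time $1$. Return the value $w_{\rm out}$ of $w$ at an independent uniform time in $[0,1]$.

**Damping.** The variable $v$ performs stochastic gradient descent. The variable $z$ repeats each update and then forgets it at rate $T$. We show that this forces $z$ to be small on average. The difference $v-z$ never jumps and has derivative $Tz$. Hence $w$ is nearly constant over a typical interval of length $1/T$, and the scores $u_i$ can be predicted over that interval.

**Batching by Prediction.** A *read* fetches one embedding. A *round* fixes a batch of passages and a test, evaluates the test on each passage separately, and keeps a limited number of them. We simulate Algorithm 1 exactly in rounds.

A round starting at time $t_0$ computes predicted scores $\hat u_i(t)$ by freezing $w$ at $\hat w=v(t_0)-z(t_0)$ in the equation for $W$. It draws all passage rings $(i,t,\zeta)$ with $t_0<t\le\min(t_0+1/T,1)$ and reads those passages. A ring is a *candidate* if $\hat u_i(t)+\zeta>-1$, and the earliest $\beta k$ candidates are kept. The process then runs on the kept rings and the auxiliary clock until the first of these events:

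- (a) the time window ends;
- (b) $\int_{t_0}^t\|z\|$ reaches $\mu/(5\lambda)$;
- (c) $\beta k$ candidates have been processed.

Later rings are discarded, and the next round starts from the current time.

**Estimating the Threshold.** The dual is not strongly convex in $\tau$, so we initialize $\tau$ by a sample quantile. The one-round routine $\mathrm{Thr}(y,\delta)$ samples each passage independently with probability $\beta'=\min(\beta,1)$. It returns the $(\beta'k)$-th largest sampled value of $b_i-\langle e_i,y\rangle$. If the sample is too small, it returns the smallest sampled value, or the value of passage $1$ if the sample is empty.

> **Algorithm 2: Query Rewriting**
>
> Let $L=\log(\varepsilon^{-1}\log n)$, $\delta_j=k^22^{-j}$ and $p_0(y,\tau)=(y,k)$. Let $j_*$ be the least integer with $2^{j_*}\ge C_0L^2/\varepsilon$, where $C_0$ is a large absolute constant. Set $y_0=0$.
>
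> 1. *(Cooling.)* For $j=0,\dots,j_*-1$, let $y_{j+1}$ be the first $d$ coordinates of $\mathrm{Stage}\bigl((y_j,\mathrm{Thr}(y_j,\delta_j)),p_0,1,\delta_j\bigr)$.
> 2. Fix $\delta=\delta_{j_*}$ and its $\mu$ from (3). Set $w_0=(y_{j_*},\mathrm{Thr}(y_{j_*},\delta))$ and $J=\lceil\log_2(k/\mu)\rceil$.
> 3. *(Sharpening.)* For $l=1,\dots,J$, set $p_l(w)=p_{l-1}(w)+2^{l-1}(w-w_{l-1})$ and $w_l=\mathrm{Stage}(w_{l-1},p_l,2^l,\delta)$.
> 4. Write $w_J=(y,\tau)$ and return $q'=(\kappa q-y,\mu)$.

**Complexity.** We count real arithmetic, elementary functions and random draws at unit cost. The flow in Algorithm 1 and the stopping time (b) have closed forms. Each read, auxiliary ring and round therefore costs $O(d)$ time. The algorithm forms no vector of length $n$ and never looks at $\xi$. We abort it if any of these three counts exceeds $100$ times the bound on its expectation proved in Appendix C.

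**Convergence Analysis.** One estimate covers both cooling and sharpening.

**Theorem 3.1 (Progress and Cost of a Stage).** *Fix any $w^\circ\in\mathbb R^{d+1}$, and put*
$$
r=\|w_{\rm in}-w^\circ\|,\qquad m=\mathbf 1^{\mathsf T}x(w^\circ),\qquad \varrho=A^{\mathsf T}x(w^\circ)-p(w^\circ),
$$
$$
\Xi=\delta(1+m^2/k^2)+\|\varrho\|^2,\qquad Q(w)=\langle p(w)-p(w^\circ),w-w^\circ\rangle .
$$
*For an absolute constant $C_1$,*
$$
\mathbb E\,Q(w_{\rm out})\le\frac{\lambda r^2}{100}+\frac{C_1\Xi}{\lambda}.
$$
*The batched simulation has the same law as Algorithm 1. With $B=\sqrt{(\lambda^2r^2+\Xi)/\delta}$, it uses $O(BT)$ rounds and $O(B\beta n)$ reads in expectation.*

*Proof.* See Appendix B. ∎

Applying this estimate along Algorithm 2 gives the main result.

**Theorem 3.2 (One Search Suffices).** *For every instance of Section 2 and every $\varepsilon\in[1/k,1/2]$, Algorithm 2 uses at most*
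$$
N_{\rm read}=O\Bigl(\frac{nL^3}{k\varepsilon}\Bigr)\ \text{reads}\qquad\text{and}\qquad N_{\rm round}=O\bigl(\varepsilon^{-1/3}L^{5/3}\log^{2/3}n\bigr)\ \text{rounds}.
$$
*It keeps $O(L^2/\varepsilon)$ passages per round and takes $O(d(N_{\rm read}+N_{\rm round}))$ time. With probability at least $0.95$, it returns a query $q'$ such that*
$$
\mathbb E_\xi\,U(S(q'))\ \ge\ \max U-(1-\theta)\Bigl(\varepsilon+\frac5{k-1}\Bigr).
$$

*Proof.* See Appendix C. ∎

At $\varepsilon=1/k$, rewriting followed by a brute-force search has loss $O(1/k)$ and takes $O(nd\log^3(k\log n))$ time in $\tilde O(k^{1/3})$ rounds. For every allowed $\varepsilon$, Markov's inequality shows that $S(q')$ is $220\varepsilon$-optimal with overall probability at least $0.9$. The lower bounds use this form of success.

## 4 Lower Bounds

We first bound the reads, for a class much larger than linear queries. A *ranking algorithm* knows $q,k,\theta,n$ and reads passages adaptively. It then outputs any function $\rho(i,e)$. The retrieved set consists of the $k$ passages with the largest $\rho(i,e_i)$, with ties broken by index. The algorithm may use any randomness that is independent of $E$, including all of $\xi$.

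**Theorem 4.1 (Reads).** *There are constants $c,\varepsilon_0>0$ with the following property. Let $n\ge2k$, $\theta\in[0,1)$ and $1/k\le\varepsilon\le\varepsilon_0$. A ranking algorithm that retrieves an $\varepsilon$-optimal set with probability at least $0.9$ on every pool in $\mathbb R^2$ makes more than $cn/(k\varepsilon)$ reads in the worst case.*

*Proof.* See Appendix D. ∎

The second bound allows a full pass over the pool in each round, with arbitrary computation and free access to a random tape.

**Theorem 4.2 (Rounds).** *Let $k$ be sufficiently large, $n\ge k^3$, $\theta\in[1/2,1)$ and $1/k\le\varepsilon\le1/2$. There is a dimension $d=O(\varepsilon^{-1}\log n)$ in which the following holds. A streaming algorithm that has at most $n/k^2$ bits of memory, and finds an $\varepsilon$-optimal set with probability at least $2/3$ on every input, needs at least $\varepsilon^{-1/3}/8-2$ passes.*

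*Proof.* See Appendix E. ∎

Our method belongs to this class on the hard instances when $n\ge k^5$ and $k$ is large. Each round, and the final search, can be performed in one pass in any storage order. The state is determined by the random tape and $\tilde O(k^{4/3})$ kept passages with short labels. Each hard passage takes $\tilde O(k)$ bits to store.

## 5 Discussion

**Related Work.** The concave relaxation over $\mathcal P$ is that of Cevallos et al. (2016). Their local search (2017) already attains accuracy of order $1/k$, and it covers matroids and all negative-type distances. Our contribution is the cost of reaching this order of accuracy for cosine distance, and the form of the answer. Zadicario & Milo (2026) obtain a constant factor for max-sum diversification with a linear number of oracle calls. Chen et al. (2026) build dedicated data structures for diverse nearest-neighbor search, which has a different objective.

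Learning dual prices from a sample is standard in online allocation (Devanur & Hayes, 2009; Agrawal et al., 2014). Top-$k$ selection under logistic noise is the Pareto sampling of Rosén (1997), and smoothing a maximizer by noise is studied by Berthet et al. (2020).

Our dual is a regularized conditional value at risk (CVaR) objective. Levy et al. (2020) minimize such objectives from samples. Ball-oracle acceleration reduces the number of rounds but evaluates every loss in each round (Carmon et al., 2021; Carmon & Hausler, 2022). The exponent $1/3$ appears in that line of work for minimum enclosing balls (Carmon et al., 2024a). We borrow rejection sampling from outdated scores (Asi et al., 2021) and Lyapunov analysis with Poisson clocks (Even et al., 2021). The damping variable $z$ is what lets us attain the sample bound and the round bound together.

Sharpening is the recursive regularization of Allen-Zhu (2018) and Foster et al. (2019). Carmon et al. (2024b) use a related scheme to recover CVaR weights. Theorem 4.2 combines the standard reduction from pointer chasing (Feigenbaum et al., 2009) with a chain of difference vectors, as used in oracle lower bounds (Kornowski & Shamir, 2025).

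**Limitations.** The constants in the cost bounds are large, and we report no experiments, so we claim no speedup at $k\le100$. The loss is additive, and the query must be chosen independently of $\xi$. The final search is assumed exact. Replacing a fraction $\alpha$ of its results changes $U$ by at most $4\alpha$. Rounds count accesses to the pool, and the kept passages are still processed sequentially. The lower bounds do not cover indexes that preprocess the embeddings.

## 6 Conclusion

For the CCBQP objective, a near-optimal diverse set is the top-$k$ set of a rewritten query on an index with one extra random coordinate. For $1/k\le\varepsilon\le1/2$, a query with loss $O(\varepsilon)$ can be learned from $\tilde O(n/(k\varepsilon))$ samples in $\tilde O(\varepsilon^{-1/3})$ rounds. In the models of Section 4, both bounds are tight up to logarithmic factors.

## A Proof of Theorem 2.1

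For every $x$,
$$
F(x)=\langle b-Ey,x\rangle+\tfrac12\|y\|^2-\tfrac12\|E^{\mathsf T}x-y\|^2 .
$$
The vector $\mathbf 1_S$ maximizes $\langle b-Ey+\mu\xi,x\rangle$ over $\mathcal P$. Therefore
$$
F(x^*)-F(\mathbf 1_S)\le2k\mu\|\xi\|_\infty+\tfrac12\|E^{\mathsf T}\mathbf 1_S-y\|^2.\tag{4}
$$
Since $\Pr(|\xi_i|>t)\le2e^{-t}$ and $n\ge3$, we have $\mathbb E\|\xi\|_\infty\le1+\log(2n)\le3\log n$.

Put $g=\|\nabla\Phi_\mu(w)\|$, $x=x(w)$ and $X=\{i:s_i(w)+\mu\xi_i>0\}$. The set $X$ contains each $i$ independently with probability $x_i$. Both $X$ and $S$ are prefixes of the same ranking, so they differ in exactly $\bigl||X|-k\bigr|$ passages. Hence
$$
\|E^{\mathsf T}\mathbf 1_S-y\|\le\|E^{\mathsf T}(\mathbf 1_X-x)\|+\bigl||X|-\mathbf 1^{\mathsf T}x\bigr|+|\mathbf 1^{\mathsf T}x-k|+\|E^{\mathsf T}x-y\| .
$$
Each of the first two terms has second moment $\sum_ix_i(1-x_i)\le k+g$. By (2), the last two sum to at most $\sqrt2g$. Minkowski's inequality gives
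$$
\mathbb E\|E^{\mathsf T}\mathbf 1_S-y\|^2\le\bigl(2\sqrt{k+g}+\sqrt2g\bigr)^2\le(2\sqrt k+3g)^2\le5k+45g^2 .
$$
Substituting into (4) proves the theorem. ∎

## B Proof of Theorem 3.1

In this appendix, $x$ denotes the time-dependent vector $\sigma(u)$. Put $u^\circ=s(w^\circ)/\mu$ and $x^\circ=\sigma(u^\circ)$. The scores are continuous in time and satisfy
$$
\dot u=\lambda\bigl(s(w)/\mu-u\bigr),\qquad u_i(0)=-\log n .\tag{5}
$$
The update $ha_i$ occurs at rate $\beta x_i$. From (3) and $\delta\le k^2$,
$$
\frac{\lambda\beta h}{\eta}=1,\qquad h\le\frac{\eta\sqrt\delta}{\lambda},\qquad h\nu=\frac{8\eta^2\delta}{\lambda},\qquad\frac{4h}{\nu}=\frac{\delta}{2\lambda k^2}\le\frac1{2\lambda}.\tag{6}
$$
The bound on the Hessian of the quadratic and the definition of $\varrho$ give
$$
\|p(w)-p(w^\circ)\|^2\le\lambda Q(w),\qquad\|p(w^\circ)\|\le\sqrt2m+\|\varrho\|.\tag{7}
$$

**Step 1: The Lyapunov function.** Let $w^\dagger=w^\circ+(0,\dots,0,2h)$. Define $V=V_1+V_2$ by
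$$
V_1=\frac{\lambda}{2\eta}\bigl(\|v-w^\dagger\|^2+\|z\|^2\bigr),\qquad V_2=\frac\mu\lambda\sum_i\bigl(\psi(u_i)-x_i^\circ u_i\bigr).
$$
Both terms are nonnegative, since $\psi(u)\ge\max(u,0)$. At time $0$,
$$
V(0)\le\frac\lambda\eta(r^2+4h^2)+\frac\mu\lambda(1+m\log n)\le\frac{\lambda r^2}{\eta}+O(\Xi/\lambda).\tag{8}
$$
Let $\mathcal L$ be the generator: the derivative along the flow, plus the sum of the jumps weighted by their rates. The number of rings in $[0,1]$ is Poisson, and each ring multiplies $1+\|v\|+\|z\|$ by a bounded factor. All moments are therefore finite, and Dynkin's formula applies to $V$ and to $v$.

**Step 2: The drift.** Adding $\Delta$ to both $v$ and $z$ changes $V_1$ by $\frac\lambda\eta(\langle w-w^\dagger,\Delta\rangle+\|\Delta\|^2)$. With $g=A^{\mathsf T}x-p(w)$, this gives
$$
\mathcal LV_1=\langle w-w^\dagger,g\rangle+2h\,\mathbf 1^{\mathsf T}x+\frac h\nu\|p(w)\|^2-\frac{\lambda T}{\eta}\|z\|^2 .
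$$
The last coordinate of $g$ is $\mathbf 1^{\mathsf T}x-p(w)_{d+1}$. So the first two terms sum to $\langle w-w^\circ,g\rangle+2h\,p(w)_{d+1}$.

Next, $s(w)=\mu u^\circ-A(w-w^\circ)$. By (5) and the monotonicity of $\sigma$,
$$
\mathcal LV_2=\langle x-x^\circ,s(w)-\mu u\rangle\le-\langle A^{\mathsf T}(x-x^\circ),w-w^\circ\rangle .
$$
Add the two estimates. Using $g-A^{\mathsf T}(x-x^\circ)=\varrho-(p(w)-p(w^\circ))$ and $2p(w)_{d+1}\le\nu+\|p(w)\|^2/\nu$, we get
$$
\mathcal LV\le-Q(w)-\frac{\lambda T}{\eta}\|z\|^2+\langle\varrho,w-w^\circ\rangle+h\nu+\frac{2h}{\nu}\|p(w)\|^2 .
$$
By (6) and (7), the last two terms sum to at most $\frac12Q(w)+O(\Xi/\lambda)$. Also $\|w-w^\dagger\|^2\le4\eta V/\lambda$, so
$$
\langle\varrho,w-w^\circ\rangle\le V+\frac\eta\lambda\|\varrho\|^2+2h\|\varrho\|\le V+O(\Xi/\lambda).
$$
Thus, for a fixed number $\Gamma=O(\Xi/\lambda)$,
$$
\mathcal LV\le V+\Gamma-\tfrac12Q(w)-\frac{\lambda T}{\eta}\|z\|^2 .
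$$
Dynkin's formula for $e^{-t}(V+\Gamma)$ now yields
$$
\mathbb E\Bigl[V(1)+\int_0^1\Bigl(\tfrac12Q(w)+\frac{\lambda T}{\eta}\|z\|^2\Bigr)dt\Bigr]\le e\,(V(0)+\Gamma)=O(B^2\delta/\lambda).\tag{9}
$$
Since $2e/\eta<1/100$, (8) and (9) prove the bound on $\mathbb E\,Q(w_{\rm out})$.

**Step 3: Two consequences.** We claim that
$$
\mathbb E\int_0^1\|z\|\,dt=O\Bigl(\frac{B\sqrt\delta}{\lambda\sqrt T}\Bigr),\qquad\mathbb E\int_0^1\mathbf 1^{\mathsf T}x\,dt=O(Bk).\tag{10}
$$
The first bound follows from (9) by Cauchy–Schwarz. For the second, take the last coordinate of $\mathbb E[v(1)-v(0)]=\frac\eta\lambda\mathbb E\int_0^1g\,dt$. This gives
$$
\mathbb E\int_0^1\mathbf 1^{\mathsf T}x\,dt\le\frac\lambda\eta\mathbb E\|v(1)-v(0)\|+\mathbb E\int_0^1\|p(w)\|\,dt .
$$
By (8) and (9), the first term is $O(B\sqrt\delta)$. By (7) and (9), the second is $O(B\sqrt\delta+m)$. Finally, $\sqrt\delta\le k$ and $m\le Bk$.

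**Step 4: The simulation is exact.** The difference $v-z$ is continuous and has derivative $Tz$. Within a round, therefore,
$$
w(t)-\hat w=2z(t)+T\int_{t_0}^tz .
$$
The prediction $\hat u$ solves the differential equation in (5) from $u(t_0)$, with $\hat w$ in place of $w$. Until the round ends, conditions (a) and (b) give
$$
|u_i(t)-\hat u_i(t)|\le\frac{\sqrt2\lambda}{\mu}\int_{t_0}^t\|w-\hat w\|\le\frac{3\sqrt2\lambda}{\mu}\int_{t_0}^t\|z\|<1 .\tag{11}
$$
So a ring that is not a candidate causes no update. By (c), every candidate up to the end of the round has been kept. The end of a round is a stopping time. By the strong Markov property of the Poisson clocks, redrawing the later rings leaves the law of the process unchanged.

**Step 5: The cost.** At most $T+1$ rounds end by (a).

At most $(5\lambda/\mu)\int_0^1\|z\|$ rounds end by (b). By (10) and $\sqrt\delta/\mu=T^{3/2}$, this number has expectation $O(BT)$.

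By (11), every processed candidate satisfies $u_i+\zeta>-2$. Such rings occur at total rate $\beta\sum_i\sigma(u_i+2)\le e^2\beta\,\mathbf 1^{\mathsf T}x$. By (10), their expected number is $O(B\beta k)$. So $O(B)$ rounds end by (c) in expectation.

As $B,T\ge1$, the expected number of rounds is $O(BT)$. Given the past, each round makes at most $\beta n/T$ reads in expectation, including those later discarded. The expected number of reads is therefore $O(B\beta n)$. ∎

## C Proof of Theorem 3.2

**Step 1: The smoothed optimum.** Fix a level $\delta=\delta_j$ and its $\mu$. Let $\mathcal H(x)$ be the sum of the binary entropies of the coordinates of $x$. On $\mathcal P$,
$$
0\le\mathcal H\le k\log(en/k)\le2k\log n .
$$
Let $x_\mu$ maximize $F+\mu\mathcal H$ on $\mathcal P$, and put $y_\mu=E^{\mathsf T}x_\mu$. Since $0<k<n$, all coordinates of $x_\mu$ lie in $(0,1)$. The Lagrange condition gives a number $\tau_\mu$ with $x_\mu=x(y_\mu,\tau_\mu)$. First-order optimality of $x^*$ gives
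$$
\tfrac12\|y_\mu-y^*\|^2\le F(x^*)-F(x_\mu)\le\mu\mathcal H(x_\mu)\le2\delta.\tag{12}
$$

**Step 2: The threshold.** Fix $y$ and let $\tau=\mathrm{Thr}(y,\delta)$. We construct a point $w^\circ=(y_\mu,\tau^\circ)$, determined by $y$ and the sample, such that
$$
\|(y,\tau)-w^\circ\|^2\le6\|y-y^*\|^2+32\delta,\qquad\mathbb E\|\nabla\Phi_\mu(w^\circ)\|^2\le16\delta.\tag{13}
$$

Order the passages by decreasing $b_i-\langle e_i,y\rangle$, breaking ties by index. Let $K$ be the rank of the passage that defines $\tau$. If $\beta\ge1$, then $K=k$.

If $\beta<1$, extend the sampling trials beyond position $n$, and let $K'$ be the position of the $(\beta k)$-th success. It has mean $k$ and variance at most $k/\beta=\delta$. Let $G$ be the number of consecutive unsampled passages at the bottom of the order. Then $\mathbb EG^2\le2/\beta^2\le2\delta$. If $K'\le n$, then $K=K'$. Otherwise $-G\le K-k\le K'-k$. In all cases $\mathbb E(K-k)^2\le3\delta$.

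Let $t_K$ be the $K$-th largest entry of $b-Ey_\mu$. Then $|t_K-\tau|\le\|y-y_\mu\|$. Because $\sqrt\delta\le k$,
$$
\frac{2\sqrt\delta}{\mu}=\frac{2k\log n}{\sqrt\delta}\ge\log n+\frac1{\sqrt\delta},\qquad\text{so}\qquad ne^{-2\sqrt\delta/\mu}\le\sqrt\delta .
$$
The continuous function $M(t)=\mathbf 1^{\mathsf T}x(y_\mu,t)$ therefore satisfies
$$
M(t_K+2\sqrt\delta)\le K+\sqrt\delta,\qquad M(t_K-2\sqrt\delta)\ge K-\sqrt\delta .
$$
So there is a $\tau^\circ$ within $2\sqrt\delta$ of $t_K$ with $|M(\tau^\circ)-K|\le\sqrt\delta$. For this choice, $\|(y,\tau)-w^\circ\|^2\le3\|y-y_\mu\|^2+8\delta$, and (12) gives the first part of (13).

Changing the threshold moves all coordinates of $x(y_\mu,\cdot)$ in the same direction. Hence
$$
\|\nabla\Phi_\mu(w^\circ)\|=\|A^{\mathsf T}(x_\mu-x(w^\circ))\|\le\sqrt2\,|M(\tau^\circ)-k|\le\sqrt2\bigl(|K-k|+\sqrt\delta\bigr).
$$
This gives the second part of (13).

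**Step 3: Cooling.** Let $R_j=\mathbb E\|y_j-y^*\|^2$, so that $R_0\le k^2=\delta_0$. Condition on the history before stage $j$, including its threshold sample, and apply Theorem 3.1 with the point $w^\circ$ of Step 2. Here $Q(w)=\|y-y_\mu\|^2$ and $\varrho=-\nabla\Phi_\mu(w^\circ)$. By (2) and (13), $\mathbb E\Xi=O(\delta_j)$. With (12), we obtain
$$
R_{j+1}\le2\,\mathbb EQ(w_{\rm out})+8\delta_j\le0.12R_j+O(\delta_j).
$$
Since $\delta_{j+1}=\delta_j/2$, induction gives $R_j=O(\delta_j)$. In particular, $\mathbb EB^2=O(1)$ in every cooling stage.

**Step 4: Sharpening.** From now on $\delta=\delta_{j_*}$ and $\Phi=\Phi_\mu$. Write $\|Y\|_{\rm rms}=(\mathbb E\|Y\|^2)^{1/2}$. For $l\ge1$, let $w_l^\circ$ minimize
$$
G_l(w)=\Phi(w)+\sum_{i=0}^{l-1}2^{i-1}\|w-w_i\|^2 .
$$
We use $w_l^\circ$ as the comparison point for stage $l$. Then $\varrho=0$. The Jacobian of $p_l$ lies between $2^{l-1}I$ and $2^lI$. With $m_l=\mathbf 1^{\mathsf T}x(w_l^\circ)$, Theorem 3.1 gives
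$$
\|w_l-w_l^\circ\|_{\rm rms}^2\le\tfrac1{50}\|w_{l-1}-w_l^\circ\|_{\rm rms}^2+2C_14^{-l}\delta\bigl(1+\mathbb Em_l^2/k^2\bigr).\tag{14}
$$
The inequalities $G_{l+1}(w^\circ_{l+1})\le G_{l+1}(w_l^\circ)$ and $G_l(w^\circ_{l+1})\ge G_l(w_l^\circ)$ imply
$$
\|w_l-w_{l+1}^\circ\|\le\|w_l-w_l^\circ\|,\qquad\text{and so}\qquad\|w_{l+1}^\circ-w_l^\circ\|\le2\|w_l-w_l^\circ\|.\tag{15}
$$

Let $w^\circ$ be the point that Step 2 assigns to $w_0$. As $G_1$ is $1$-strongly convex,
$$
\|w_1^\circ-w^\circ\|\le\|\nabla G_1(w^\circ)\|\le\|\nabla\Phi(w^\circ)\|+\|w^\circ-w_0\| .
$$
By (13) and Step 3, $\|w_0-w_1^\circ\|_{\rm rms}\le D\sqrt\delta$ for an absolute constant $D$ that does not depend on $C_0$. Enlarge $D$ so that $D^2\ge\max(1,11C_1)$.

We have $J=O(L+\log C_0)$, $L\ge\log2$ and $\delta\le\varepsilon k^2/(C_0L^2)$. We can therefore fix $C_0$ so large that
$$
120DJ\sqrt\delta\le\sqrt\varepsilon\,k/20.\tag{16}
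$$
We now show by induction that, for $1\le l\le J$,
$$
\|\nabla\Phi(w_l^\circ)\|_{\rm rms}\le3Dl\sqrt\delta,\qquad\|w_l-w_l^\circ\|_{\rm rms}\le D2^{-l}\sqrt\delta.\tag{17}
$$
Suppose (17) holds for all smaller indices, and let $0\le i<l$. By (15) and the choice of $D$, we have $\|w_i-w^\circ_{i+1}\|_{\rm rms}\le D2^{-i}\sqrt\delta$. Hence
$$
\|w_i-w_l^\circ\|_{\rm rms}\le D2^{-i}\sqrt\delta+\sum_{j=i+1}^{l-1}2D2^{-j}\sqrt\delta\le3D2^{-i}\sqrt\delta .
$$
Since $\nabla\Phi(w_l^\circ)=\sum_{i<l}2^i(w_i-w_l^\circ)$, the first part of (17) follows. Then (2) and (16) give $\|m_l\|_{\rm rms}\le2k$. The right side of (14) is thus at most
$$
4^{-l}\delta\,(4D^2/50+10C_1)\le4^{-l}D^2\delta .
$$
This completes the induction. It also shows that $\mathbb EB^2=O(1)$ in every sharpening stage.

**Step 5: The final gradient.** We have $2^{-J}\le\mu/k$. By (17) and Markov's inequality, with probability at least $0.98$,
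$$
\|\nabla\Phi(w_J^\circ)\|\le30DJ\sqrt\delta\qquad\text{and}\qquad\|w_J-w_J^\circ\|\le10D\mu\sqrt\delta/k .
$$
On this event $m_J\le2k$. Moreover, $s_i(w_J)/\mu$ and $s_i(w_J^\circ)/\mu$ differ by at most $\omega=10\sqrt2D\sqrt\delta/k\le1$. The function $\log\sigma$ is $1$-Lipschitz, so $|x_i(w_J)-x_i(w_J^\circ)|\le2\omega\,x_i(w_J^\circ)$. Using (2), $\mu\le k$ and (16),
$$
\|\nabla\Phi(w_J)\|\le30DJ\sqrt\delta+10D\sqrt\delta+4\sqrt2\,\omega k\le120DJ\sqrt\delta\le\sqrt\varepsilon\,k/20 .
$$
Also $\mu k\log n=\delta\le\varepsilon k^2/400$. Theorem 2.1 bounds the expected loss in $F$ by
$$
\tfrac52k+\tfrac{29}{400}\varepsilon k^2\le\tfrac52k+\tfrac12\varepsilon k(k-1).
$$
Equation (1) turns this into the stated guarantee.

**Step 6: The cost.** Every stage has $\mathbb EB=O(1)$. During cooling, $\beta$ and $T$ grow geometrically. Their final values are
$$
\beta=O\bigl(L^2/(k\varepsilon)\bigr),\qquad T=O\bigl((L^2\varepsilon^{-1}\log^2n)^{1/3}\bigr).
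$$
These values are then used for $J=O(L)$ stages. Each threshold call takes one round and at most $\beta n+1$ reads in expectation. In total, the algorithm uses $O(J\beta n)$ reads, $O(JT)$ rounds and $O(J\beta k)$ auxiliary rings in expectation. Each round keeps at most $\beta k$ passages.

The abort rule makes these bounds deterministic and is triggered with probability at most $0.03$. The total failure probability is at most $0.05$. ∎

## D Proof of Theorem 4.1

Let $\phi$ be a unit vector orthogonal to $q$, and put $\gamma=20\sqrt\varepsilon$. By taking $\varepsilon_0$ small, we may assume that $\gamma\le0.1$ and that $k\ge1/\varepsilon_0$ is large.

In world $+$, each passage is independently $\phi$ with probability $k/n$, $-\phi$ with probability $(1-\gamma)k/n$, and $-q$ otherwise. World $-$ exchanges $\phi$ and $-\phi$. Call the more likely of these two vectors the *majority type*. Suppose that a successful ranking algorithm makes at most $cn/(k\varepsilon)$ reads.

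**Step 1: Good sets are balanced.** Let $N_+,N_-,N_0$ count the copies of $\phi,-\phi,-q$ in $S$. Then
$$
F(\mathbf 1_S)=-\kappa N_0-\tfrac12N_0^2-\tfrac12(N_+-N_-)^2 .
$$
With probability at least $0.99$, the pool contains at least $\lceil k/2\rceil$ copies of each of $\pm\phi$. The best value is then at least $-1/2$. In that case, by (1), an $\varepsilon$-optimal set satisfies $N_0^2+(N_+-N_-)^2\le1+\varepsilon k(k-1)\le\varepsilon k^2$. Hence
$$
|N_\pm-k/2|\le\sqrt\varepsilon\,k.\tag{18}
$$

**Step 2: Marking.** After the run, mark each unread passage of the majority type independently with probability $\gamma$. Let $Z$ be the marked set.

The algorithm reads at most $c/\varepsilon\le ck$ majority passages in expectation. So it reads more than $k/8$ of them with probability at most $8c$. If it reads at most $k/8$ and (18) holds, then $S$ contains at least $k/4$ unread majority passages. Chebyshev's inequality then gives
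$$
|S\cap Z|\ge\gamma k/8>2\sqrt\varepsilon\,k,\tag{19}
$$
except with probability $16/(\gamma k)\le1/\sqrt k$. For small $c$ and $\varepsilon_0$, both (18) and (19) hold with probability at least $0.8$ in each world.

**Step 3: Coupling.** The Kullback–Leibler divergence between the laws of one passage in the two worlds is
$$
\frac{\gamma k}{n}\log\frac1{1-\gamma}\le\frac{2\gamma^2k}{n}.
$$
Let the *transcript* consist of the algorithm's randomness and its reads. By the chain rule, the two transcripts have divergence at most $800c$. By Pinsker's inequality, they can be coupled to agree with probability at least $1-20\sqrt c\ge0.9$.

Given the transcript, the unread passages are independent. Each is marked, an unmarked $\phi$, an unmarked $-\phi$, or $-q$. These four outcomes have the same probabilities in both worlds. When the transcripts agree, we can therefore make the marked sets equal and the pools identical outside $Z$.

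With positive probability, this agreement occurs and (18) and (19) hold in both worlds. Let $S_+$ and $S_-$ be the two outputs. The scoring functions coincide, so $S_+\setminus Z$ and $S_-\setminus Z$ are prefixes of the same ranking of $[n]\setminus Z$. By symmetry, assume $S_+\setminus Z\subseteq S_-\setminus Z$.

Every copy of $-\phi$ in $S_+$ lies outside $Z$, and hence belongs to $S_-$. In world $-$, every passage of $Z$ is a copy of $-\phi$. Thus
$$
N_-(S_-)\ge N_-(S_+)+|S_-\cap Z|>N_-(S_+)+2\sqrt\varepsilon\,k,
$$
which contradicts (18). ∎

## E Proof of Theorem 4.2

In $H$-step pointer chasing, Alice holds $f_A:[N]\to[N]$ and Bob holds $f_B:[N]\to[N]$. Put $f_l=f_A$ for even $l$ and $f_l=f_B$ for odd $l$. Starting from $j_0=1$, let $j_{l+1}=f_l(j_l)$. The players must output the parity of $j_H$.

We use Theorem 1.2 and Corollary 1.3 of Mao et al. (2024): *a public-coin protocol for this problem with at most $H-1$ messages, Alice speaking first, and error at most $1/3$ communicates $\Omega(N/H)$ bits.*

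**Step 1: The instance.** Set $H+1=\lfloor\varepsilon^{-1/3}/4\rfloor$. We may assume $H\ge3$, since otherwise the claimed bound is negative. Put
$$
m=\Bigl\lfloor\frac k{H+1}\Bigr\rfloor\ge\frac{k}{2(H+1)},\qquad N=\lfloor n/k\rfloor-2,\qquad\alpha=\frac1{8(H+1)} .
$$
By Hoeffding's inequality, there are $N$ normalized sign vectors in dimension $O(H^2\log N)$ whose pairwise inner products have absolute value at most $\alpha$. Take $H+1$ orthogonal blocks of this dimension, and let $\phi_{l,j}$ be the $j$-th vector placed in block $l$. Add two unit vectors $\phi_\star,\phi_\perp$, orthogonal to each other and to all blocks. The total dimension is $O(\varepsilon^{-1}\log n)$.

The pool consists of:

- $m$ copies of the *edge* $(\phi_{l,j}-\phi_{l+1,f_l(j)})/\sqrt2$, for each $0\le l<H$ and $j\in[N]$;
- $m$ copies of the *exit* $(\phi_{H,j}-\phi_\star)/\sqrt2$, for each odd $j$;
- $k$ copies of each *filler* $\pm\phi_\star$, and further fillers to bring the total to $n$.

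Let $\bar q=m(\phi_{0,1}-\phi_\star)/\sqrt2$. Since $\|\bar q\|=m\le k/4\le\kappa$, there is a unit vector $q$ such that $\kappa q-\bar q$ is a multiple of $\phi_\perp$. Then $b=E\bar q$, and
$$
F(\mathbf 1_S)=\tfrac12\|\bar q\|^2-\tfrac12R(S),\qquad\text{where }R(S)=\|\bar q-E^{\mathsf T}\mathbf 1_S\|^2 .
$$

**Step 2: The gap.** Suppose $j_H$ is odd. Select all copies of the $H$ edges on the pointer path and of its exit. They sum to $\bar q$. Completing the set with alternating fillers gives $R\le1$. By (1), every $\varepsilon$-optimal set then has $R(S)\le1+\varepsilon k(k-1)\le\varepsilon k^2$.

Suppose instead that $j_H$ is even. Let $\chi=\sum_{l=0}^H\phi_{l,j_l}$, so that $\|\chi\|^2=H+1$. Path edges and fillers are orthogonal to $\chi$. Every other edge, and every exit, starts off the path. Its inner product with $\chi$ is therefore at most $2\alpha/\sqrt2$. For every $k$-set $S$,
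$$
\langle\bar q-E^{\mathsf T}\mathbf 1_S,\chi\rangle\ge\frac{m-2\alpha k}{\sqrt2}\ge\frac{m}{2\sqrt2}.
$$
By Cauchy–Schwarz,
$$
R(S)\ge\frac{m^2}{8(H+1)}\ge\frac{k^2}{32(H+1)^3}\ge2\varepsilon k^2 .
$$
So the value $R(S)$ of any $\varepsilon$-optimal set determines the parity of $j_H$.

**Step 3: The protocol.** Place Alice's edges first in the stream, followed by all other passages, which Bob knows. The players simulate $P$ passes by exchanging the memory state $2P-1$ times. Bob then sends the output set, together with the pointers of his edges in it, using $O(k\log n)$ bits. Alice computes $R(S)$ and announces the answer.

This protocol has $2P+1$ messages. If $2P+1\le H-1$, it communicates $O(Hn/k^2+k\log n)$ bits. Because $H\le k^{1/3}$ and $n\ge k^3$, this is $o(N/H)$ as $k\to\infty$, uniformly in $n$ and $\varepsilon$. For large $k$, this contradicts the pointer-chasing bound. Hence $P\ge(H-1)/2\ge\varepsilon^{-1/3}/8-2$. ∎
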